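# A short proof of superlinear convergence for Bannert's trust region algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bannert's trust region algorithm minimizes $F(x)=h(f(x))$, with $f$ smooth and $h$ convex, and tests its steps with a smoothing function. We give a short, self-contained proof of its main local convergence theorem. The theorem assumes that $h$ is polyhedral, that the iterates tend to a point satisfying nondegeneracy, strict complementarity and second order sufficiency conditions, and that the model Hessians tend to the Hessian of the Lagrangian. It asserts that full Newton type steps are eventually taken and accepted, and that convergence is superlinear. Our proof rests on one subgradient inequality for the smoothing function. Under the same assumptions on the iterates and model Hessians, it gives acceptance and superlinear convergence for every finite convex $h$, provided the multiplier is unique and the Hessian of the Lagrangian is positive definite on the critical cone.

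*Keywords:* Trust region; Nonsmooth optimization; Superlinear convergence; Maratos effect

## 1. Introduction

We consider the problem

$$\text{Minimize}\quad F(x)=h(f(x)),\qquad x\in\mathbb R^n, \tag{1}$$

for a convex function $h:\mathbb R^m\to\mathbb R$ and a continuously differentiable map $f:\mathbb R^n\to\mathbb R^m$. Trust region methods in the tradition of Fletcher [8] compute a trial step $d_k$ at the iterate $x_k$ from

$$\text{Minimize}\quad \Phi_k(d):=h(f(x_k)+f'(x_k)d)+\tfrac12d^TB_kd\quad\text{s.t.}\quad\|d\|\le\Delta_k. \tag{2}$$

If steps are judged by the decrease of $F$, good steps can be rejected arbitrarily close to a solution, and convergence may be only linear (Yuan [15]). To avoid this Maratos effect, Bannert [2] judges them by a smoothing function $\psi$, building on Fletcher's exact penalty function [7] and on Powell and Yuan [10]. The main result of [2], Theorem 6.4, shows that this succeeds for polyhedral $h$ under conditions (A1)–(A6) of Section 5 below.

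The proof in [2] follows the edge of $h$ on which all components active at the solution agree. It shows that the trial steps lie on or near the linearized edge, and it bounds $\psi(x_k+d_k)$ by constructing a correction back to that edge. We observe that no such construction is needed. The multiplier $\pi(x_k+d_k)$ that arises in evaluating $\psi$ always satisfies

$$\psi(x_k+d_k)-\Phi_k(d_k)\le\pi(x_k+d_k)^T\big(f(x_k+d_k)-f(x_k)-f'(x_k)d_k\big)-\tfrac12d_k^TB_kd_k,$$

and the right-hand side can be estimated by Taylor's theorem alone. Together with one compactness argument and the monotonicity of $\partial h$, this proves acceptance and superlinear convergence without reference to active components. These enter only at the end, to identify the step and sharpen the rate.

The closest earlier work is [2] itself. It reports that strict complementarity is removed in the thesis [1], which we have not seen. For the local iteration with no trust region and no acceptance test, see Womersley [14] for polyhedral $h$, and Burke and Engle [4] and Sarabi [12] for piecewise linear-quadratic $h$. The use of a unique multiplier with second order sufficiency goes back to Bonnans [3] in nonlinear programming. For sums of a smooth and a nonsmooth function, the forward-backward envelope [13] plays a role similar to that of $\psi$. No result of these papers is assumed here.

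Sections 2 and 3 describe the smoothing function and the algorithm. Section 4 contains the convergence proof, and Section 5 deduces Bannert's theorem in full. Section 6 compares the two proofs.

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $\|\cdot\|$ for the arbitrary norm in (2). We abbreviate $f_k:=f(x_k)$ and $J_k:=f'(x_k)$; the components of $f$ are $f^1,\dots,f^m$. A point $x$ is *stationary* if $f'(x)^T\pi=0$ for some $\pi\in\partial h(f(x))$. The following textbook facts are used [11].

- The function $h$ is locally Lipschitz, and $\partial h$ is locally bounded with closed graph.
- $\partial h$ is monotone: $(\pi-\gamma)^T(p-p')\ge0$ for $\pi\in\partial h(p)$ and $\gamma\in\partial h(p')$.
- If $B$ is symmetric, a local minimizer $z$ of $d\mapsto h(p+Jd)+\frac12d^TBd$ satisfies
$$J^T\gamma+Bz=0\quad\text{for some }\gamma\in\partial h(p+Jz). \tag{3}$$
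For positive semidefinite $B$, condition (3) is also sufficient for a minimizer.

## 2. The smoothing function

Given $\sigma>0$, define

$$\delta(x):=\operatorname*{argmin}_{d\in\mathbb R^n}\ \big\{h(f(x)+f'(x)d)+\tfrac12\sigma|d|^2\big\},\qquad \psi(x):=h(f(x)+f'(x)\delta(x))+\sigma|\delta(x)|^2. \tag{4}$$

The minimizer exists and is unique by strong convexity. By (3), we can choose a vector $\pi(x)$ with

$$\pi(x)\in\partial h(f(x)+f'(x)\delta(x)),\qquad f'(x)^T\pi(x)=-\sigma\delta(x). \tag{5}$$

Any such choice will do. Condition (3) also shows that, for every $\sigma$, the zeros of $\delta$ are exactly the stationary points.

**Lemma 2.1.** (a) *For all $x\in\mathbb R^n$ and $p\in\mathbb R^m$,*

$$\psi(x)\le h(p)+\pi(x)^T(f(x)-p). \tag{6}$$

*In particular, $\psi(x)\le F(x)$.*

(b) *If $x^*$ is stationary and $\sigma_0>0$, then $\delta(x)\to0$ as $x\to x^*$, uniformly in $\sigma\ge\sigma_0$.*

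**Proof.** By (5),

$$h(p)\ge h(f(x)+f'(x)\delta(x))+\pi(x)^T(p-f(x)-f'(x)\delta(x))=\psi(x)+\pi(x)^T(p-f(x)).$$

This is (6), and $p=f(x)$ gives $\psi(x)\le F(x)$.

For (b), take $\pi^*\in\partial h(f(x^*))$ with $f'(x^*)^T\pi^*=0$. Then

$$F(x)\ge\psi(x)\ge F(x^*)+\pi^{*T}(f(x)-f(x^*))+\pi^{*T}f'(x)\delta(x)+\sigma_0|\delta(x)|^2.$$

Thus $\sigma_0|\delta(x)|^2\le o(1)+o(1)|\delta(x)|$ as $x\to x^*$, where the $o(1)$ terms do not depend on $\sigma$. This proves (b). □

Inequality (6) is the Fenchel–Young inequality in disguise, since $\psi(x)=\pi(x)^Tf(x)-h^*(\pi(x))$, with $h^*$ the convex conjugate. The idea of writing a penalty function as a Lagrangian at a multiplier estimate is Fletcher's [7].

## 3. The algorithm

We restate the method of [2]. Fix $\rho\in(0,\frac12)$, $\tau_1\in(0,1)$ and $\tau_2>1$. The function $\psi$ and the vector $\delta_k:=\delta(x_k)$ always refer to the current value of $\sigma$.

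**Algorithm 3.1.** Start from $x_0\in\mathbb R^n$, $\Delta_0>0$ and $\sigma=\sigma_0>0$. For $k=0,1,\dots$ do the following.

*step 1:* Stop if $\delta_k=0$.

*step 2:* Select a symmetric matrix $B_k$. If $\sigma<|B_k|$, replace $\sigma$ by $2|B_k|$.

*step 3:* If $\|\delta_k\|>\Delta_k$, take $d_k:=\delta_k$. Otherwise take a solution $d_k$ of (2).

*step 4:* Put $s_k:=4|F(x_k+d_k)-\Phi_k(d_k)|/|d_k|^2$. If $\sigma<s_k$, replace $\sigma$ by $2s_k$.

*step 5:* Put $q_k:=(\psi(x_k)-\psi(x_k+d_k))/(\psi(x_k)-\Phi_k(d_k))$.

*step 6:* If $q_k\ge\rho$, *accept* the step: put $x_{k+1}:=x_k+d_k$ and select $\Delta_{k+1}\in[\|d_k\|,\max(\tau_2\|d_k\|,\Delta_k)]$. Otherwise *reject* it: put $x_{k+1}:=x_k$ and $\Delta_{k+1}:=\tau_1\|d_k\|$.

As in [2], we consider a run that generates an infinite sequence, so $\delta_k\ne0$ throughout. In step 3, either $d_k=\delta_k$ or $\delta_k$ is feasible for (2). Since $\sigma\ge|B_k|$, at the end of that step we have

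$$\Phi_k(d_k)\le\Phi_k(\delta_k)\le\psi(x_k)-\tfrac12\sigma|\delta_k|^2. \tag{7}$$

As $\psi(x_k)\le F(x_k)=\Phi_k(0)$, it follows that $d_k\ne0$ and $\Delta_k>0$ for all $k$. The next lemma is bookkeeping along the lines of [2, Lemmas 4.1 and 5.1].

**Lemma 3.2.** *Let $\{x_k\}$ converge to a stationary point near which $f$ is $C^2$, and let $\{B_k\}$ be bounded. Then $d_k\to0$, and $\sigma$ is eventually constant.*

**Proof.** If only finitely many steps are rejected, then eventually $d_k=x_{k+1}-x_k\to0$. Suppose that infinitely many are rejected. With $\delta_k$ as in step 3, put

$$\eta_k:=\max(\tau_2\|x_{k+1}-x_k\|,\|\delta_k\|).$$

Then $\|d_k\|\le\max(\Delta_k,\eta_k)$, and $\eta_k\to0$ by Lemma 2.1(b). Step 6 gives $\Delta_{k+1}\le\max(\Delta_k,\eta_k)$ after an acceptance and $\Delta_{k+1}\le\max(\tau_1\Delta_k,\eta_k)$ after a rejection. The factor $\tau_1$ occurs infinitely often, so $\limsup_k\Delta_k\le\sup_{i\ge j}\eta_i$ for every $j$. Hence $\Delta_k\to0$ and $d_k\to0$.

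Since $h$ is locally Lipschitz, Taylor's theorem now shows that $\{s_k\}$ is bounded. Each change at least doubles $\sigma$, and none occurs once $\sigma$ exceeds all $|B_k|$ and all $s_k$. So there are only finitely many changes. □

## 4. Local convergence under second order sufficiency conditions

In this section $h$ is any finite convex function. For a point $x^*$, put $p^*:=f(x^*)$, $J:=f'(x^*)$ and $e_k:=x_k-x^*$. We assume the following.

**(H1)** $f$ is $C^2$ near $x^*$, and exactly one $\pi^*\in\partial h(p^*)$ satisfies $J^T\pi^*=0$.

**(H2)** The matrix $W:=\sum_i\pi_i^*\nabla^2f^i(x^*)$ satisfies $w^TWw>0$ for every nonzero $w$ in the critical cone
$$C:=\{w\in\mathbb R^n:\ \pi^TJw\le0\ \text{ for all }\pi\in\partial h(p^*)\}.$$

**(H3)** $x_k\to x^*$, the sequence $\{B_k\}$ is bounded, and $(B_k-W)d_k=o(|d_k|)$.

The last requirement is the condition of Dennis and Moré [5]; it holds if $B_k\to W$. By Lemma 3.2, $d_k\to0$, and after discarding finitely many iterations we may regard $\sigma$ as fixed.

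Two consequences of (H1) will be used repeatedly. The first is

$$p_k\to p^*,\quad\gamma_k\in\partial h(p_k),\quad y_k\to x^*,\quad f'(y_k)^T\gamma_k\to0\qquad\Longrightarrow\qquad\gamma_k\to\pi^*. \tag{8}$$

Indeed, $\{\gamma_k\}$ is bounded, and each accumulation point $\gamma$ satisfies $\gamma\in\partial h(p^*)$ and $J^T\gamma=0$. In particular, (5) and Lemma 2.1(b) give $\pi(x)\to\pi^*$ as $x\to x^*$.

The second is Taylor's theorem. Put $r(y,z):=f(y+z)-f(y)-f'(y)z$. As $(y,z,\gamma)\to(x^*,0,\pi^*)$,

$$\gamma^Tr(y,z)=\tfrac12z^TWz+o(|z|^2),\qquad(f'(y+z)-f'(y))^T\gamma=Wz+o(|z|). \tag{9}$$

Condition (H2) enters only through the next lemma. Its proof adapts the usual normalization argument for second order sufficiency (cf. [9, Chapter 14]). Error bounds of the form $|x-x^*|=O(|\delta(x)|)$ appear in [2, Lemma 6.1] and are studied in general by Drusvyatskiy and Lewis [6].

**Lemma 4.1.** *Under* (H1)–(H3), $\ |e_k|+|d_k|=O(|\delta_k|)$.

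**Proof.** Put $t_k:=|e_k|+|d_k|$, so that $0<t_k\to0$. If the claim fails, then along a subsequence

$$\delta_k/t_k\to0,\qquad e_k/t_k\to u,\qquad(e_k+d_k)/t_k\to v,\qquad |u|+|v-u|=1.$$

Apply (6) with $x=x_k$ and $p=p^*$. Since $f_k-p^*=J_ke_k-r(x_k,-e_k)$, relations (5) and (9) give

$$\psi(x_k)-h(p^*)\le-\sigma\delta_k^Te_k-\pi(x_k)^Tr(x_k,-e_k)=-\tfrac12t_k^2\,u^TWu+o(t_k^2).$$

Let $\pi\in\partial h(p^*)$ and $z\in\{\delta_k,d_k\}$. By the subgradient inequality and (7),

$$\pi^T(f_k+J_kz-p^*)+\tfrac12z^TB_kz\ \le\ \Phi_k(z)-h(p^*)\ \le\ -\tfrac12t_k^2\,u^TWu+o(t_k^2). \tag{10}$$

Divide (10) by $t_k$ and pass to the limit. The choice $z=\delta_k$ gives $\pi^TJu\le0$, and $z=d_k$ gives $\pi^TJv\le0$. Hence $u,v\in C$.

Now take $\pi=\pi^*$ and $z=d_k$. By (9) at $y=x^*$, together with $J^T\pi^*=0$ and (H3), the left-hand side of (10) equals

$$\tfrac12e_k^TWe_k+e_k^TWd_k+\tfrac12d_k^TWd_k+o(t_k^2)=\tfrac12t_k^2\,v^TWv+o(t_k^2).$$

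Dividing (10) by $t_k^2$ therefore yields $u^TWu+v^TWv\le0$. By (H2), $u=v=0$, a contradiction. □

**Theorem 4.2.** *Let $h$ be finite and convex, and let* (H1)–(H3) *hold. Then $q_k\ge\rho$ and $\|d_k\|<\Delta_k$ for all large $k$, and $|e_{k+1}|=o(|e_k|)$.*

**Proof.** *Acceptance.* Apply (6) with $x=x_k+d_k$ and $p=f_k+J_kd_k$. By (9) and (H3),

$$\psi(x_k+d_k)-\Phi_k(d_k)\le\pi(x_k+d_k)^Tr(x_k,d_k)-\tfrac12d_k^TB_kd_k=o(|d_k|^2). \tag{11}$$

By Lemma 4.1, the right-hand side is $o(|\delta_k|^2)$. By (7), the denominator in

$$1-q_k=\frac{\psi(x_k+d_k)-\Phi_k(d_k)}{\psi(x_k)-\Phi_k(d_k)}$$

is at least $\frac12\sigma|\delta_k|^2$. Hence $\liminf q_k\ge1$. For all large $k$ the step is therefore accepted, and $\Delta_{k+1}\ge\|d_k\|$.

*Interior steps.* Call $k$ *interior* if $\|d_k\|<\Delta_k$. There are infinitely many interior indices. Otherwise $\Delta_{k+1}\ge\|d_k\|\ge\Delta_k>0$ for all large $k$, contradicting $d_k\to0$.

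Let $k\to\infty$ through the interior indices. By step 3, $d_k$ is then an unconstrained local minimizer of $\Phi_k$, so (3) provides

$$\gamma_k\in\partial h(f_k+J_kd_k),\qquad J_k^T\gamma_k=-B_kd_k. \tag{12}$$

By (8), $\gamma_k\to\pi^*$. Hence (9) and (H3) give

$$J_{k+1}^T\gamma_k=(W-B_k)d_k+o(|d_k|)=o(|d_k|).$$

Apply monotonicity of $\partial h$ to $\pi(x_{k+1})$ and $\gamma_k$. Both tend to $\pi^*$, so with (5) we obtain

$$\begin{aligned}0&\le(\pi(x_{k+1})-\gamma_k)^T\big(r(x_k,d_k)+J_{k+1}\delta_{k+1}\big)\\&\le o(|d_k|^2)-\sigma|\delta_{k+1}|^2+o(|d_k|)\,|\delta_{k+1}|.\end{aligned}$$

This quadratic inequality forces $|\delta_{k+1}|=o(|d_k|)$. By Lemma 4.1,

$$|e_{k+1}|+|d_{k+1}|=o(|d_k|). \tag{13}$$

For every large interior $k$, it follows that $\|d_{k+1}\|<\|d_k\|\le\Delta_{k+1}$, so $k+1$ is interior too. Thus all large $k$ are interior, and (13) holds along the whole sequence. Since $|d_k|\le|e_k|+|e_{k+1}|$, it implies $|e_{k+1}|=o(|e_k|)$. □

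## 5. The polyhedral case

Let $h(p)=\max_{1\le i\le\kappa}(g_i+h_i^Tp)$. Then $\partial h(p)$ is the convex hull of those $h_i$ for which the maximum is attained at $p$. An index that is inactive at $p^*$ stays inactive nearby, so

$$\partial h(p)\subseteq\partial h(p^*)\quad\text{for all $p$ near }p^*. \tag{14}$$

Let the columns of $R\in\mathbb R^{m\times l}$ form a basis of the span of the differences $h_i-h_j$, with $i,j$ active at $p^*$. Any two elements of $\partial h(p^*)$ then differ by an element of $\operatorname{im}R$. The hypotheses of [2, Theorem 6.4] are as follows.

**(A1)** $J^T\pi^*=0$ for some $\pi^*\in\partial h(p^*)$.

**(A2)** $\operatorname{rank}(R^TJ)=l$ (nondegeneracy).

**(A3)** There is $\epsilon>0$ such that $\partial h(p^*)$ contains every $\pi\in\pi^*+\operatorname{im}R$ with $|\pi-\pi^*|\le\epsilon$ (strict complementarity).

**(A4)** $f$ has Lipschitz continuous second derivatives near $x^*$.

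**(A5)** $w^TWw>0$ whenever $w\ne0$ and $R^TJw=0$, where $W=\sum_i\pi_i^*\nabla^2f^i(x^*)$.

**(A6)** $x_k\to x^*$ and $B_k\to W$.

The Newton type step $d_k^*$ of [2] is defined by

$$K_k\begin{pmatrix}d_k^*\\ \mu_k\end{pmatrix}=\begin{pmatrix}-J_k^T\pi^*\\ R^T(p^*-f_k)\end{pmatrix},\qquad K_k:=\begin{pmatrix}B_k&J_k^TR\\ R^TJ_k&0\end{pmatrix}. \tag{15}$$

The limit of $K_k$ is nonsingular. Indeed, a null vector $(w,\mu)$ satisfies $R^TJw=0$ and $w^TWw=0$, so $w=0$ by (A5), and then $\mu=0$ by (A2). Thus $K_k^{-1}$ exists and is bounded for large $k$.

We can now prove Bannert's theorem, together with the rate estimate (28) of [2].

**Theorem 5.1.** *Suppose that $h$ is polyhedral and* (A1)–(A6) *hold. Then, for all large $k$, we have $d_k=d_k^*$ and $q_k\ge\rho$. The convergence $x_k\to x^*$ is superlinear, and more precisely*

$$|e_{k+1}|=O\big(|e_k|\,(|e_k|+|B_k-W|)\big). \tag{16}$$

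**Proof.** Let $\gamma\in\partial h(p^*)$ with $|\gamma-\pi^*|<\epsilon$. By (A3), the set $\partial h(p^*)-\gamma$ is a neighbourhood of $0$ in $\operatorname{im}R$. Hence, for $a\in\mathbb R^m$,

$$(\pi-\gamma)^Ta\le0\ \text{ for all }\pi\in\partial h(p^*)\qquad\Longrightarrow\qquad R^Ta=0. \tag{17}$$

We check the hypotheses of Theorem 4.2. Two vectors satisfying (A1) differ by some $R\mu$ with $J^TR\mu=0$, so they coincide by (A2). With (A4), this gives (H1). For $w\in C$, (17) with $\gamma=\pi^*$ and $a=Jw$ shows that $R^TJw=0$, so (A5) gives (H2). Finally, (A6) gives (H3). Hence convergence is superlinear, and for all large $k$ we have $q_k\ge\rho$ and (12), with $\gamma_k\to\pi^*$.

Put $p_k:=f_k+J_kd_k$, so that $p_k\to p^*$. For large $k$, (14) gives $\gamma_k\in\partial h(p^*)$, and we may write $\gamma_k=\pi^*+R\nu_k$. By monotonicity, $(\pi-\gamma_k)^T(p_k-p^*)\le0$ for all $\pi\in\partial h(p^*)$. So (17) yields $R^T(p_k-p^*)=0$. This equation and (12) say that $(d_k,\nu_k)$ solves (15). Therefore $d_k=d_k^*$.

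For the rate, we use the standard computation from [2, 14]. Adding $K_k\binom{e_k}{0}$ to both sides of (15) gives

$$K_k\begin{pmatrix}e_{k+1}\\ \mu_k\end{pmatrix}=\begin{pmatrix}B_ke_k-J_k^T\pi^*\\ R^Tr(x_k,-e_k)\end{pmatrix}=\begin{pmatrix}(B_k-W)e_k\\ 0\end{pmatrix}+O(|e_k|^2),$$

by (A1) and (A4). Since $K_k^{-1}$ is bounded, (16) follows. □

We also recover [2, Corollary 6.5].

**Corollary 5.2.** *If, in addition to the hypotheses of Theorem 5.1, $B_k=\sum_i\pi_i(x_k)\nabla^2f^i(x_k)$ for large $k$, then $|e_{k+1}|=O(|e_k|^2)$.*

**Proof.** The argument that identified $(d_k,\gamma_k)$ applies to $(\delta_k,\pi(x_k))$, with (5) in place of (12). For large $k$ it gives $\pi(x_k)=\pi^*+R\lambda_k$, where $(\delta_k,\lambda_k)$ solves (15) with $\sigma I$ in place of $B_k$. These matrices also have a nonsingular limit, and the right-hand side of (15) is $O(|e_k|)$. Hence $|\pi(x_k)-\pi^*|=O(|e_k|)$. By (A4), $|B_k-W|=O(|e_k|)$, and the claim follows from (16). □

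## 6. Discussion

Table 1 shows where the argument has become shorter. The bookkeeping in Lemma 3.2, the use of $\Delta_{k+1}\ge\|d_k\|$ to show that the trust region bound becomes inactive, and the computation for (16) follow [2].

**Table 1.** The main steps of the two proofs

| Task | Proof in [2] | Present proof |
|---|---|---|
| Bound $e_k$ by $\delta_k$ | Derive a linear system for $\delta(x)$, differentiate it, and show that $\delta'(x^*)$ is nonsingular (Lemma 6.1) | Lemma 4.1 |
| Control steps on the trust region boundary | Uniform strict complementarity and curvature bounds, leading to three alternatives (Theorem 6.2) | The same lemma |
| Bound the distance of $d_k$ from the edge | Lemma 6.3 | Not needed |
| Bound $\psi(x_k+d_k)-\Phi_k(d_k)$ | Construct and estimate a correction to the edge | The single line (11) |
| Prove $d_k=d_k^*$ | Analyse $d_k^*$ in advance and exclude other local minimizers of the nonconvex model | Read off (15) from the optimality condition for $d_k$ |

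The shorter argument also needs fewer hypotheses. Theorem 4.2 requires neither polyhedrality nor strict complementarity, and it replaces nondegeneracy by uniqueness of the multiplier. For polyhedral $h$, some relaxations are already announced in [2]: dropping (A3), assuming only continuous second derivatives, and weakening $B_k\to W$. We claim no priority for those.

Some restrictions remain. As in [2], convergence of the iterates and the accuracy of $B_k$ are assumptions. Condition (H2) ignores any curvature of $h$, so for nonpolyhedral $h$ it can be stronger than quadratic growth of $F$. The identity $d_k=d_k^*$ and the estimate (16) are proved only for polyhedral $h$ under (A1)–(A6), which is the setting of the original theorem.
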